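Claude

*Autonomous unpublished manuscript*

UDC 519.85

# Lengths of equilibrium routes in Manhattan transport networks with comparable links

**Abstract**

We ask how many links the routes of a traffic equilibrium contain. The network is a square grid of two-way streets with $n$ links. Its free-flow times agree up to a constant factor, as do its capacities, and the demands are arbitrary. We treat the Beckmann model with BPR costs of degree $1/\mu\ge1$ and the stable dynamics model ($\mu=0$). In ordinary equilibria, and in logit equilibria with noise below an explicit threshold, the average route has $O(\sqrt n)$ links, and the share of trips with more than $H$ links is $O((\sqrt n/H)^{1+\mu})$. For ordinary equilibria the exponent is sharp. In the ordinary Beckmann model, forbidding routes with more than $H$ links, $\sqrt n\ll H\ll n$, causes a worst-case relative error of exactly the same order in the optimal value.

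## 1. Introduction

In [1], equilibria and stochastic (logit) equilibria of the Beckmann model [2] and the stable dynamics model [3] are computed by a universal gradient method. All the running-time estimates of [1] contain a parameter $H$, the largest number of links in a route. The smoothed Bellman–Ford recursion used there, which goes back to [4], discards longer routes; a similar restriction appears in [5]. For a Manhattan network (a square grid with $n$ links), the working assumption of [1] is that $H$ has the order $\sqrt n$ of the diameter. But drivers minimize time, and congestion can turn a grid into a maze. How long, then, are equilibrium routes, and what is lost when the long ones are forbidden?

We answer this for networks with comparable links, uniformly over all demands. The assumption fails for individual routes: even with identical links, every Beckmann equilibrium may have to use a route with $\Omega(n)$ links. However, it holds on average in both models, including their stochastic versions when the noise is below an explicit threshold. For the standard quartic BPR costs, the worst-case share of trips longer than $H$ in an ordinary equilibrium has order $(\sqrt n/H)^{5/4}$. To guarantee relative accuracy $\delta$ in the Beckmann objective with these costs, the necessary and sufficient order of $H$ is $\sqrt n\,\delta^{-4/5}$, as long as this is small compared with $n$.

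The closest earlier results known to us are of two kinds. The shortening lemma of Kolman and Scheideler [6] gives short flows that are nearly as good as a given flow. On the grid it loses a factor $1+O(\sqrt n/H)$, and it says nothing about the routes that drivers choose. For a single electrical flow, that is, one commodity with linear costs, the mean length was bounded through the conductance $\chi$ in [7], and the order $\chi^{-1}\ln n$ was obtained in [8]. We obtain this order for ordinary equilibria with any number of interacting commodities and any common nondecreasing positive cost function.

Section 2 describes the models, mainly following [1], and the two properties of the network that we need.

In Section 3 we bound the time that a trip spends in a ball of the round-trip metric [9]. This replaces the truncation of a potential, familiar from elliptic equations with measure data [10]; with many commodities no single potential is available.

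In Section 4 we find links that are expensive but lightly loaded. As in [7, 8], this is done by integrating over level cuts.

In Section 5 these links are used to bound the distribution of route lengths.

In Section 6 we bound the error caused by a limit on the length. The rerouting scheme comes from [6, 11]. The better exponent comes from choosing where to cut a route according to the equilibrium costs.

Section 7 gives matching examples. In Section 8 the results are stated as a theorem and compared with the known estimates.

## 2. Equilibria in two-way transport networks

A *two-way network* $\langle V,E\rangle$ is obtained from a connected simple graph with at least two vertices by replacing each edge (*street*) with two opposite *links*. Let $n=|E|$, and let $\Delta$ be the largest degree of the graph. The *volume* of a vertex set is the number of links whose tail lies in it. The *Manhattan network* is the grid on $\{0,\dots,L-1\}^2$. For it $n=4L(L-1)$, so $L\le\sqrt n\le2L$.

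Each pair $w$ of distinct vertices (origin, destination) has a demand $d_w\ge0$, and $d=\sum_wd_w>0$. Its routes $p\in P_w$ are all the simple paths between these vertices.¹ Route flows $x_p$ induce link flows $f_e$. We write $|p|$ for the number of links of $p$, and $t(p)$ for the sum of their costs $t_e$. The symbols $\mathrm P$ and $\mathrm M$ denote probability and expectation for a random trip, which takes route $p$ with probability $x_p/d$.

The free-flow times $\bar t_e$ and capacities $\bar f_e$ are assumed comparable: in suitable units,
$$1\le\bar t_e\le\kappa,\qquad 1\le\bar f_e\le\kappa. \tag{1}$$
In the Beckmann model,
$$t_e=\bar t_e\left(1+\rho\,(f_e/\bar f_e)^{1/\mu}\right),\qquad \rho>0,\quad 0<\mu\le1,$$
and the standard BPR value is $\mu=1/4$. In the stable dynamics model, to which we assign $\mu=0$,
$$f_e\le\bar f_e,\qquad t_e\ge\bar t_e,\qquad (t_e-\bar t_e)(\bar f_e-f_e)=0.$$
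A pair $(x,t)$ that meets the demands and these relations is an *ordinary equilibrium* ($\gamma=0$) if only cheapest routes are used. It is a *stochastic equilibrium* with noise $\gamma>0$ if $x_p$ is proportional to $e^{-t(p)/\gamma}$ on each $P_w$. We assume
$$0\le\gamma\le\gamma_0<1/\ln\Delta. \tag{2}$$

Sections 3–5 use only two facts about the costs: $t_e\ge1$, and for all links $e,e'$ and all $K\ge2$,
$$t_e\le\frac{t_{e'}}{\kappa K}\quad\Longrightarrow\quad f_e\le\kappa K^{-\mu}f_{e'}. \tag{3}$$
To check (3), put $s_e=t_e/\bar t_e$. The premise gives $s_e\le s_{e'}/K$. In the Beckmann model it follows that $s_e-1\le(s_{e'}-1)/K$, and so $f_e/\bar f_e\le K^{-\mu}f_{e'}/\bar f_{e'}$. In the stable dynamics model $s_{e'}>1$, so $e'$ is saturated and the last inequality again holds.²

The geometry enters through two numbers, $F$ and $I$.

- Let two vertices be drawn independently, with probabilities proportional to their degrees. Let $F\ge1$ be such that they can be joined by a random simple path that contains any given street with probability at most $F/n$.
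- Let $\varphi$ be a nondecreasing function, $0<\varphi(i)\le i$, such that every nonempty vertex set of volume $i\le n/2$ has at least $\varphi(i)$ boundary streets. Put $I=\sum_{1\le i\le n/2}1/\varphi(i)$.

Set $D=F+I$. For the Manhattan network we may take
$$D\le12L. \tag{4}$$
Indeed, go along the row of the first vertex and then along the column of the second. Every row and column has volume at most $4L$, which gives $F=4L$.

Next, a set of $v\le L^2/2$ vertices meets at least $\sqrt v$ rows or at least $\sqrt v$ columns, say rows. If it contains no whole row, each of these rows has a boundary street. Otherwise it meets all columns and contains at most $L/2$ of them. In both cases there are at least $\sqrt{v/2}$ boundary streets. A set of volume $i\le n/2$ and its complement each have at least $i/4$ vertices. So we may take $\varphi(i)=\sqrt{i/8}$, and then $I\le4\sqrt n\le8L$.

For a network of conductance $\chi$ we may, by definition, take $\varphi(i)=\chi i$. By the Leighton–Rao theorem [12], product demands $\pi(a)\pi(b)$ can be routed with congestion $O(\ln n)\max_U\pi(U)\pi(V\setminus U)/|\partial U|$. With $\pi=\deg/n$ this gives $F=O(\chi^{-1}\ln n)$, and hence $D=O(\chi^{-1}\ln n)$.

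¹ Sections 3–5 hold unchanged if the routes are all walks, with links counted with multiplicity.

² Property (3) with $\mu=0$ also holds for $t_e=\bar t_e\tau(f_e/\bar f_e)$, where $\tau\ge1$ is any nondecreasing function. The bounds of Section 5 with $\mu=0$ therefore cover all such costs.

## 3. Passing to the round-trip metric

Fix an equilibrium. In Sections 3–5 the constants $A$, $C$, $C_0$ are absolute if $\gamma=0$, and otherwise depend only on $\gamma_0$ and $\Delta$. The value of $C$ may change from line to line.

Let $\operatorname{dist}(a,b)$ be the least cost of a path from $a$ to $b$. Then $R(a,b)=\operatorname{dist}(a,b)+\operatorname{dist}(b,a)$ is a metric. For a vertex $o$ put
$$u(a)=R(o,a),\qquad B(k)=\{a:\ u(a)\le k\},$$
and let $E(k)$ be the set of links with at least one end in $B(k)$. We show that for all $o$, all $k\ge1$ and all used routes $p$,
$$\sum_{e\in p\cap E(k)}\min\{t_e,k\}\le Ak+\xi_p(k),\qquad \xi_p(k)\ge0,\qquad \mathrm M\,\xi_p(k)^2\le C. \tag{5}$$

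Every vertex of $B(k)$ lies on a closed walk through $o$ of cost at most $k$, and this whole walk lies in $B(k)$. Hence any $a,b\in B(k)$ are joined by a simple path $\pi_{ab}$ inside $B(k)$ of cost at most $2k$.

If $p$ misses $B(k)$, the sum in (5) is zero. Otherwise let $\pi$ be the part of $p$ from its first vertex $a$ in $B(k)$ to its last vertex $b$ in $B(k)$. At most two links of $p$ outside $\pi$ belong to $E(k)$, so the sum is at most $t(\pi)+2k$. For $\gamma=0$ the path $\pi$ is cheapest, so (5) holds with $A=4$ and $\xi_p=0$.

For $\gamma>0$, condition on $w$ and on the parts of $p$ before and after $\pi$. The law of $\pi$ is then proportional to $e^{-t(\pi)/\gamma}$ on some set of walks from $a$ to $b$. This set contains $\pi_{ab}$, because the conditioned parts meet $B(k)$ only at $a$ and $b$. So the normalizing sum is at least $e^{-2k/\gamma}$.

Fix $\lambda\in(\ln\Delta,1/\gamma_0)$ and put $\eta=1-\lambda\gamma_0>0$. Then $(1-\eta)/\gamma\ge\lambda$. At most $\Delta^l$ walks with $l$ links start at $a$, and each costs at least $l$. Conditionally, therefore,
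$$\mathrm M\exp\left(\frac{\eta\,t(\pi)-2k}{\gamma}\right)\le\sum_\pi e^{-\lambda t(\pi)}\le\sum_{l\ge0}(\Delta e^{-\lambda})^l\le C.$$
Since $\eta/\gamma\ge\eta/\gamma_0$, this proves (5) with $A=2+2/\eta$ and $\xi_p(k)=(t(\pi)-2k/\eta)_+$.

Multiplying (5) by $x_p$ and summing, we obtain
$$\sum_{e\in E(k)}f_e\min\{t_e,k\}\le C_0\,d\,k,\qquad k\ge1. \tag{6}$$

## 4. Construction of reference links

We now choose $o$ and radii $1\le k_0<\dots<k_J$ with $E(k_J)=E$. They split the links into layers $E_0=E(k_0)$ and $E_j=E(k_j)\setminus E(k_{j-1})$. For each layer we find a *reference link* $e_j$, not necessarily in that layer, and a number $\ell_j\ge1$ such that
$$t_{e_j}\ge\frac{k_j}{\ell_j},\qquad \sum_{j=0}^J\ell_j\le64D,\qquad \sum_{j=0}^J|E_j|\,f_{e_j}\le128\,C_0\,dD. \tag{7}$$
In each street we mark the more expensive link, breaking ties arbitrarily. If $e$ is the marked link of the street $\{a,b\}$, then $R(a,b)\le2t_e$.

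**The central layer.** Let $r_0$ be the least radius for which some ball of the metric $R$ has volume greater than $n/2$, and let $o$ be the centre of such a ball. A single vertex has volume at most $n/2$, so $r_0\ge2$. Put $k_0=2r_0$.

Draw vertices $a,b$ and a path between them as in the definition of $F$. With probability above $1/2$ we have $a\in B(r_0)$. Given $a$, we have $R(a,b)\ge r_0$ with probability at least $1/2$, by the minimality of $r_0$.

When both events occur, follow the path until it first reaches distance at least $r_0$ from $a$. All the streets passed have an end in $B(k_0)$, and the sum of $\min\{t_e,k_0\}$ over their marked links is at least $r_0/2$. Taking expectations gives
$$\sum_{e\in E(k_0)}\min\{t_e,k_0\}\ge\frac{nk_0}{16F}.$$
Links with $t_e<k_0/(64F)$ contribute at most $nk_0/(64F)$ to this sum. By (6), so do links with $f_e>64C_0dF/n$. Some link $e_0$ is therefore of neither kind. With $\ell_0=64F$ it satisfies
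$$t_{e_0}\ge k_0/\ell_0,\qquad |E_0|\,f_{e_0}\le64C_0dF. \tag{8}$$

**The outer layers.** Let $v(s)$ be the volume of $V\setminus B(s)$. If $v(k_{j-1})=0$, stop with $J=j-1$. Otherwise put
$$n_j=\lceil v(k_{j-1})/2\rceil,\qquad r_j=\min\{s:\ v(s)<n_j\},\qquad k_j=2r_j.$$
With the convention $n_{J+1}=0$, these definitions give
$$r_j>2r_{j-1},\qquad |E_j|\le2n_j,\qquad n_{j+1}\le n_j/2. \tag{9}$$
For $s\in[r_j/2,r_j)$ we have $n_j\le v(s)<n/2$. So the number $N(s)$ of boundary streets of $B(s)$ is at least $\varphi(v(s))\ge\varphi(n_j)$.

Give a street $\{a,b\}$ with $u(a)\le u(b)$ the weight
$$\int_{[r_j/2,\,r_j)\,\cap\,[u(a),\,u(b))}\frac{ds}{N(s)}.$$
The weights sum to $r_j/2$. If a street has positive weight, its marked link $e$ lies in $E(k_j)$, and the weight is at most $2\min\{t_e,k_j\}/\varphi(n_j)$. By (6), the streets whose marked link has
$$f_e>32C_0d/\varphi(n_j) \tag{10}$$
have total weight at most $r_j/8$.

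To treat the cheap streets, number the links $1,\dots,n$ so that the value of $u$ at the tail is nonincreasing. Let $I_j$ be the sum of $1/\varphi(i)$ over the links $i$ for which this value lies in $(r_j/2,2r_j]$. All these numbers $i$ are below $n/2$. Consider a street $\{a,b\}$ of positive weight whose marked link has
$$t_e<\theta_j:=\frac{r_j}{8(1+I_j)}. \tag{11}$$
Then $r_j/2<u(b)<r_j+2\theta_j\le2r_j$. Let $i$ be the number of the link from $b$ to $a$. For $s<u(b)$ we have $v(s)\ge i$, so the weight of the street is at most $2\theta_j/\varphi(i)$. The streets satisfying (11) thus have total weight at most $2\theta_jI_j\le r_j/4$.

Since $r_j/8+r_j/4<r_j/2$, some marked link $e_j$ satisfies neither (10) nor (11). With $\ell_j=16(1+I_j)$,
$$t_{e_j}\ge k_j/\ell_j,\qquad |E_j|\,f_{e_j}\le64C_0d\,n_j/\varphi(n_j). \tag{12}$$

It remains to sum over the layers. By (9), no point lies in more than two of the intervals $(r_j/2,2r_j]$, so $\sum_jI_j\le2I$. Also, by $\varphi(i)\le i$, the monotonicity of $\varphi$ and (9),
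$$J\le\sum_{j=1}^J\frac{n_j}{\varphi(n_j)}\le2\sum_{j=1}^J\ \sum_{n_{j+1}<i\le n_j}\frac1{\varphi(i)}\le2I.$$
Together with (8) and (12), this proves (7).

## 5. Application to the lengths of equilibrium routes

Fix $K\ge2$. Call a link $e\in E_j$ *fast* if $t_e\le t_{e_j}/(\kappa K)$, and *slow* otherwise. Fast links carry little traffic, while a single trip cannot afford many slow ones.

Let $Z_p$ be the number of fast links on $p$. By (3) and (7),
$$\mathrm M Z_p=\frac1d\sum_{e\text{ fast}}f_e\le\frac{\kappa K^{-\mu}}{d}\sum_j|E_j|f_{e_j}\le C\kappa K^{-\mu}D.$$
A slow link of $E_j$ has $\min\{t_e,k_j\}\ge\max\{1,\,k_j/(\kappa K\ell_j)\}$. By (5), a used route contains at most $A\kappa K\ell_j+\xi_p(k_j)$ such links. Consequently
$$|p|\le64A\kappa KD+\Xi_p+Z_p,\qquad \Xi_p=\sum_{j=0}^J\xi_p(k_j). \tag{13}$$
Minkowski's inequality gives $\mathrm M\,\Xi_p^2\le C(J+1)^2\le CD^2$. Taking $K=2$, we obtain
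$$\mathrm M|p|\le C\kappa D. \tag{14}$$

Now take $K=H/(192A\kappa D)$, and suppose that $K\ge2$. The first term in (13) equals $H/3$, so $|p|>H$ forces $\Xi_p>H/3$ or $Z_p>H/3$. By Markov's inequality and $\mu\le1$,
$$\mathrm P(|p|>H)\le\frac{CD^2}{H^2}+\frac{C\kappa K^{-\mu}D}{H}\le C\left(\frac{\kappa D}{H}\right)^{1+\mu}. \tag{15}$$
If $K<2$, the final bound holds trivially once $C$ is large enough.

## 6. Shortening of routes in the Beckmann model

In this section the network is Manhattan, $\mu>0$ and $\gamma=0$, and constants $C$ depend only on $\kappa$ and $\mu$. The equilibria are the minimizers of the Beckmann objective [1, 2]
$$\Psi(f)=\sum_e\left(\bar t_ef_e+c_ef_e^q/q\right),\qquad q=1+1/\mu\ge2,\qquad c_e=\rho\,\bar t_e\bar f_e^{-1/\mu}.$$
Let $\Psi_*$ be its minimum, and let $\Psi_H$ be its minimum when only routes with at most $H$ links are allowed. Allowing walks with at most $H$ links gives the same value, since loops can be erased.

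Rescaling the demands, we may take $\rho=1$. Fix an equilibrium, and let $y_e=t_e-\bar t_e=c_ef_e^{1/\mu}$ be the delays. Then
$$f_e\le Cy_e^\mu,\qquad \sum_ey_e^{1+\mu}\le C\|f\|_q^q\le C\Psi_*. \tag{16}$$

A *connector* from $a$ to $b$ goes along the row of $a$ to a uniformly random column, along this column to the row of $b$, and along that row to $b$. It has at most $3L$ links. Its expected delay is at most $L(m(a)+m(b))$, where
$$m(a)=\frac1L\sum_{e\text{ in the row of }a}y_e+\frac1{L^2}\sum_{e\in E}y_e.$$
In particular,
$$\operatorname{dist}(a,b)\le3\kappa L+L\,(m(a)+m(b)). \tag{17}$$
Let $m_e$ be the larger value of $m$ at the two ends of $e$. Jensen's inequality and (16) give
$$\sum_em_e^{1+\mu}\le C\Psi_*. \tag{18}$$

**The new flow.** Let $H\ge32\kappa L$ and $h=\lfloor H/8\rfloor\ge3\kappa L$. On each used route with $|p|>H$, consider two blocks: the first $2h$ links and the last $2h$ links. Split each block, by the value of $m_e$, into $h$ *lower* and $h$ *upper* links. In each block choose the tail of a uniformly random lower link. Replace the part of the route between the two chosen vertices by a connector, and erase loops.

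The new route has at most $4h+3L\le H$ links. Its free-flow time has not grown, because more than $H/2\ge3\kappa L$ links were removed. Distribute $x_p$ according to these random choices. Let $f'$ be the resulting link flow, and $g$ the flow on the connectors before loops are erased. Then $f'\le f+g$ and $\langle\bar t,f'\rangle\le\langle\bar t,f\rangle$. Taylor's formula and Hölder's inequality give
$$\Psi_H-\Psi_*\le\langle y,g\rangle+C\left(\|f\|_q^{q-2}\|g\|_q^2+\|g\|_q^q\right). \tag{19}$$

Let $\nu(a)$ be the flow on connectors with an end at $a$. It is at most $1/h$ times the flow on the links leaving $a$. On a horizontal link, $g_e$ is at most the sum of $\nu$ over its row. On a vertical link, $g_e\le L^{-1}\sum_a\nu(a)$. By Jensen's inequality,
$$\|g\|_q\le CL\|\nu\|_q\le C(L/h)\|f\|_q. \tag{20}$$
So the last term of (19) is at most $C(L/h)^2\Psi_*$.

**The linear term.** Consider one block of a long route $p$, and let $\Lambda$ be the largest $m_e$ among its lower links. Used links have $y_e>0$, so $\Lambda>0$.

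For $s\ge\Lambda$, the links of $p$ with $m_e\le s$ lie on a subpath whose ends have $m\le s$. This subpath is cheapest, so by (17) it costs at most $3\kappa L+2Ls$. It has at least $h\ge3\kappa L$ links, each with free-flow time at least 1. Therefore
$$\sum_{e\in p:\ m_e\le s}y_e\le2Ls,\qquad s\ge\Lambda.$$
Upper links have $m_e\ge\Lambda$, and $m_e^{-2}=\int_{m_e}^\infty2s^{-3}ds$. Hence
$$\sum_{e\text{ upper}}\frac{y_e}{m_e^2}\le\int_\Lambda^\infty2s^{-3}\cdot2Ls\,ds=\frac{4L}{\Lambda}.$$
At least $h/2$ upper links thus satisfy $y_e\le8Lm_e^2/(h\Lambda)$. For each of them, since $\mu\le1$,
$$\frac{m_e^{1+\mu}}{y_e^\mu}\ge m_e^{1-\mu}\left(\frac{h\Lambda}{8L}\right)^\mu\ge\Lambda\left(\frac h{8L}\right)^\mu.$$

Write $\Lambda_p$ and $\Lambda_p'$ for the values of $\Lambda$ in the two blocks. The expected delay on the connector of $p$ is at most
$$L(\Lambda_p+\Lambda_p')\le16\left(\frac Lh\right)^{1+\mu}\sum_{e\in p}\frac{m_e^{1+\mu}}{y_e^\mu}.$$
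Multiply by $x_p$ and sum over the long routes. By $f_e\le Cy_e^\mu$ and (18), we get $\langle y,g\rangle\le C(L/h)^{1+\mu}\Psi_*$. With (19) and (20), this yields
$$\Psi_H-\Psi_*\le C\,(L/H)^{1+\mu}\,\Psi_*. \tag{21}$$

## 7. Equilibria with long routes

Both examples are on the Manhattan network. Put $\alpha=\rho^{-\mu}$, with $\alpha=1$ for $\mu=0$. A BPR link with $\bar t_e=\bar f_e=1$ and flow $\alpha$ costs 2.

**Many long trips.** Let $0\le\mu\le1$, $L\le H\le L(L-1)$ and $a=\lceil H/L\rceil$. Form $\lfloor L/(a+1)\rfloor$ consecutive strips of $a+1$ rows. Define a function $\zeta$ of the row that runs through $0,1,\dots,a$ in the first strip, through $a,a-1,\dots,0$ in the second, and so on. On any remaining rows it keeps its last value. At the vertex in column $i$ and row $j$ put
$$U(i,j)=12ai+2(-1)^i\zeta(j).$$
The increment $U_e$ of $U$ along a rightward link lies in $[8a,16a]$. Along a vertical link it is $\pm2$ inside a strip and $0$ otherwise.

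In each strip take the path that crosses the whole strip in every column, in the direction of increasing $U$, and steps right between crossings. It has $La+L-1>H$ links. Send flow $\alpha$ along each of these paths, and flow $\beta=(8a-1)^\mu\alpha$ along each row from left to right. These flows define the demands.

On rightward links set $\bar f_e=f_e/\beta$ and $\bar t_e=U_e/(8a)$. On all other links set $\bar t_e=\bar f_e=1$. Then (1) holds with $\kappa=2$.

For $\mu>0$, every loaded link has $t_e=U_e$. For $\mu=0$, every loaded link is saturated, and we assign it $t_e=U_e\ge\bar t_e$. Unloaded links have $t_e=1$ and $U_e\le0$. Every path therefore costs at least its increment of $U$, with equality on the paths that we use. So this is an ordinary equilibrium.

There are at least $L/(2(a+1))$ strips, $d\le2L\beta$ and $a\le2H/L$. Hence
$$\mathrm P(|p|>H)\ge\frac1{4(a+1)(8a)^\mu}\ge\frac1{256}\left(\frac LH\right)^{1+\mu}. \tag{22}$$

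**A maze built by the demands.** Let $\mu>0$, $L\ge6$, and $\bar t_e=\bar f_e=1$ on all links. Put $N=\lfloor(L-1)/2\rfloor\ge L/3$, and take an integer $b$ with $3\le b\le L$. Form $\lfloor L/b\rfloor$ strips of $b$ rows.

In each strip draw a *corridor*. It starts at the lower left corner and consists of $N$ pieces. Each piece is one step right, $b-2$ vertical steps and one step right, and the vertical steps go alternately up and down. The top row of each strip is left free. Two vertices on corridors are adjacent only if they are consecutive on the same corridor.

Call a link a *wall* if one of its ends lies on no corridor. Put $T=4b$. Send flow $\alpha$ along each corridor, and flow $(T-1)^\mu\alpha$ along each wall as a one-link trip. Corridor links then cost 2, their reverses cost 1, and walls cost $T$. Each one-link trip is cheapest, since all links at one of its ends are walls.

Consider any route between the ends of a corridor. Its first visits to columns $0,2,\dots,2N$ delimit $N$ segments. A segment without walls contains a whole piece of a corridor, so it has at least $b$ links and costs at least $2b$. A segment with a wall costs at least $T=4b$. Every route other than the corridor uses a wall, so the corridor, of cost $2bN$, is the unique cheapest route. Thus we have an equilibrium.

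The function $\Psi$ is strictly convex, so all equilibria have the same link costs and use the corridors. For $b=L$ the corridor has $NL\ge L^2/3$ links.

Now let $2L\le H\le L^2/7$ and $b=\lceil2H/N\rceil$, so that $3\le b\le7H/L\le L$. A route with at most $H$ links between the ends of a corridor has at least $N/2$ segments with a wall. It costs at least $NT/4$ more than the corridor. By convexity, any flow $f'$ that meets the demands on routes with at most $H$ links satisfies
$$\Psi(f')-\Psi_*\ge\langle t,f'-f\rangle\ge\frac L{2b}\cdot\frac{\alpha NT}4.$$
On the other hand, $\Psi_*\le\langle t,f\rangle\le n\alpha T^{1+\mu}$. Therefore, with an absolute constant $c>0$,
$$\frac{\Psi_H-\Psi_*}{\Psi_*}\ge\frac1{384\,b^{1+\mu}}\ge c\left(\frac LH\right)^{1+\mu}. \tag{23}$$

## 8. Comparison of the estimates

Formulas (4), (14), (15) and (21)–(23), with the accompanying arguments, prove the following result.

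**Theorem.** *Let the links satisfy (1), and let $0\le\mu\le1$.*

*(a) In a two-way network with arbitrary demands, every ordinary equilibrium, and every stochastic equilibrium satisfying (2), has*
$$\mathrm M|p|\le C\kappa D,\qquad \mathrm P(|p|>H)\le C(\kappa D/H)^{1+\mu}\quad\text{for all }H>0.$$
*The constant is absolute for $\gamma=0$, and otherwise depends only on $\gamma_0$ and $\Delta$. One may take $D=12L$ for the Manhattan network, and $D=O(\chi^{-1}\ln n)$ for a network of conductance $\chi$.*

*(b) For $L\le H\le L(L-1)$ there are a Manhattan network with $\kappa=2$, demands, and an ordinary equilibrium with $\mathrm P(|p|>H)\ge(L/H)^{1+\mu}/256$.*

*(c) In the ordinary Beckmann model ($\mu>0$) on the Manhattan network, for arbitrary demands and $H\ge32\kappa L$,*
$$\Psi_H\le\left(1+C(\kappa,\mu)\,(L/H)^{1+\mu}\right)\Psi_*.$$

*(d) In the same model with identical links, for $2L\le H\le L^2/7$ there are demands with $\Psi_H\ge(1+c\,(L/H)^{1+\mu})\Psi_*$. For $L\ge6$ there are demands for which every equilibrium uses a route with at least $L^2/3$ links.*

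Table 1 lists the worst-case orders on the Manhattan network for fixed $\kappa\ge2$ and $\mu$, and for $32\kappa L\le H\le L^2/7$. The lower bounds in its first row come from trips between opposite corners.

Table 1

| | $\gamma=0$ | $0<\gamma\le\gamma_0<1/\ln4$ |
|---|---|---|
| Mean number of links | $\Theta(\sqrt n)$ | $\Theta(\sqrt n)$ |
| Share of trips longer than $H$ | $\Theta\big((\sqrt n/H)^{1+\mu}\big)$ | $O\big((\sqrt n/H)^{1+\mu}\big)$ |
| Relative error from the limit $H$ ($\mu>0$) | $\Theta\big((\sqrt n/H)^{1+\mu}\big)$ | not studied |

Parts (c) and (d) show how to choose $H$ when the smoothed recursion of [1] is used to approximate an ordinary Beckmann equilibrium. With $H=O(\sqrt n)$, the worst-case relative error stays bounded away from zero, however small $\gamma$ is and however many iterations are made. To guarantee $\Psi_H\le(1+\delta)\Psi_*$, the necessary and sufficient order of $H$, within the range of Table 1, is $\sqrt n\,\delta^{-1/(1+\mu)}$. Shortening as in [6], without regard to the costs, gives only (20), which leads to $H\sim\sqrt n/\delta$.

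Part (a) also controls the error of entropy regularization when all simple paths are allowed. A stochastic Beckmann equilibrium $x$ minimizes $\Psi(f)+\gamma\sum_w\sum_{p\in P_w}x_p\ln(x_p/d_w)$ [1]. On the grid $\sum_{p\in P_w}8^{-|p|}\le1$. Comparison with an ordinary equilibrium and Gibbs' inequality then give, under (2),
$$\Psi(f)-\Psi_*\le\gamma\sum_w\sum_{p\in P_w}x_p\ln\frac{d_w}{x_p}\le\gamma d\ln8\cdot\mathrm M|p|\le C\kappa\gamma d\sqrt n.$$
Thus the entropy per trip is $O(\sqrt n)$, as expected in [1], even with no limit on route length.

The example in (b) uses unequal links and selects one equilibrium among routes of equal cost. We do not know the sharp exponent for the share of long trips when the BPR links are identical, when the equilibrium route flow is unique, or when $\gamma>0$.

## References

1. Baimurzina D.R., Gasnikov A.V., Gasnikova E.V., Dvurechensky P.E., Ershov E.I., Kubentaeva M.B., Lagunovskaya A.A. Universal method of searching for equilibria and stochastic equilibria in transport networks (in Russian). arXiv:1701.02473.
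2. Beckmann M., McGuire C.B., Winsten C.B. Studies in the Economics of Transportation. Yale University Press, 1956.
3. Nesterov Yu., de Palma A. Stationary dynamic solutions in congested transportation networks: summary and perspectives // Networks and Spatial Economics. 2003. V. 3. P. 371–395.
4. Nesterov Yu. Characteristic functions of directed graphs and applications to stochastic equilibrium problems // Optimization and Engineering. 2007. V. 8. P. 193–214.
5. Oyama Y., Hato E. Prism-based path set restriction for solving Markovian traffic assignment problem // Transportation Research B. 2019. V. 122. P. 528–546.
6. Kolman P., Scheideler C. Improved bounds for the unsplittable flow problem // J. Algorithms. 2006. V. 61. P. 20–44.
7. Kelner J., Maymounkov P. Electric routing and concurrent flow cutting // Theoretical Computer Science. 2011. V. 412. P. 4123–4135.
8. Florescu C., Kyng R., Probst Gutenberg M., Sachdeva S. Optimal electrical oblivious routing on expanders. arXiv:2406.07252.
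9. Cowen L.J., Wagner C.G. Compact roundtrip routing in directed networks // J. Algorithms. 2004. V. 50. P. 79–95.
10. Boccardo L., Gallouët T. Non-linear elliptic and parabolic equations involving measure data // J. Functional Analysis. 1989. V. 87. P. 149–169.
11. Valiant L.G. A scheme for fast parallel communication // SIAM J. Computing. 1982. V. 11. P. 350–361.
12. Leighton T., Rao S. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms // J. ACM. 1999. V. 46. P. 787–832.
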